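# A First-Moment Proof of Near-Uniform Sampling with XOR Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the two theorems of Gomes, Sabharwal, and Selman on sampling the solutions of a Boolean formula with random parity (XOR) constraints. The original analysis proves pairwise and 3-wise independence by cases. For the second sampler it then bounds a conditional variance, applies Chebyshev's inequality, and tunes a parameter. We need none of these steps: both theorems follow from the expected number of solutions that share their parities with a given solution. The first theorem is recovered exactly. In the second, the relative error drops from order $2^{-\alpha/3}$ to less than $2^{-\alpha}$, where $2^\alpha$ is the expected number of surviving solutions. This rate is optimal up to a constant factor.

## 1 Introduction

We present a simpler analysis of `XORSample` and `XORSample'`, the SAT samplers of Gomes, Sabharwal, and Selman [1]. Each conjoins a formula with $s$ random XOR constraints and examines the solutions that survive. The first retries until there is exactly one survivor. The second picks a survivor at random. Theorems 1 and 2 of [1] say that the resulting samples are near-uniform for suitable $s$, and we prove both in full.

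Almost-uniform and uniform generation with an NP oracle go back to Jerrum, Valiant, and Vazirani [2] and to Bellare, Goldreich, and Petrank [3]. The usual way to analyze a hashing-based sampler is to show that the number of survivors is concentrated. For `XORSample'`, this is done in [1] after conditioning on the survival of a given solution, which is why 3-wise independence enters. Later samplers with two-sided guarantees also use 3-wise independent XORs [4, 5], and a recent formal proof of that property again proceeds by cases [6]. Chakraborty, Meel, and Vardi [7] need only pairwise independence for their sampler `UniWit`, because they use Markov's inequality. That step loses a constant factor, however, so it does not give a guarantee that tends to uniformity.

Our argument avoids concentration altogether. Write the constraints as $Ax=b$ and draw $A$ first. The matrix divides the solutions into cells according to the value of $Ax$, and $b$ selects a cell. Let $K$ be the size of the cell containing a solution $\sigma$. When this cell is selected, the first sampler outputs $\sigma$ if $K=1$, and the second outputs it with probability $1/K$. The mean of $K$ controls both quantities. If the mean is close to 1, then $K$ usually equals 1. Whatever the mean is, convexity gives $\mathbb E[1/K]\ge 1/\mathbb E[K]$. Fluctuations of $K$ thus only help the lower bound we want, and there is no reason to estimate them.

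The ingredients come from earlier work. The collision probability of a random linear map and the expected number of collisions are due to Carter and Wegman [8]. The mean that we use is also computed, as a conditional expectation, in [1] and [7]. The estimate behind Theorem 1 remains the isolation argument of Sipser [9] and of Valiant and Vazirani [10]. For that theorem our saving is in the surrounding steps: the changes of basis, the independence cases, and the argument by contradiction all disappear.

For Theorem 2 the method itself changes. We borrow the use of the convexity of $1/x$ in place of a tail bound from Yassaee, Aref, and Gohari, who analyze randomized decoders in this way [11, Theorem 1]; see [12] for such decoders in random binning. Our contribution is to observe that this one step replaces the whole second-moment analysis of `XORSample'` and strengthens its conclusion. We know of no earlier proof of the theorem along these lines.

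## 2 Preliminaries

Let $F$ be a satisfiable formula on $n$ variables, and let $S\subseteq\mathbb F_2^n$ be its set of solutions. Write $N=|S|=2^{s^*}$, where $s^*$ need not be an integer.

An *XOR constraint* is a linear equation over $\mathbb F_2$. Both theorems of [1] concern the distribution $\mathbb X(n,1/2)$, in which the $n$ coefficients and the constant term are independent fair bits (the setting $q=1/2$ there). For a positive integer $s$, drawing $s$ independent constraints from this distribution is the same as drawing a system
$$Ax=b,\qquad A\in\mathbb F_2^{s\times n},\quad b\in\mathbb F_2^s,$$
with $A$ and $b$ uniform and independent. A solution $\sigma\in S$ *survives* if $A\sigma=b$.

## 3 Analysis of sampling with XOR constraints

For $\sigma\in S$, define its cell size
$$K_\sigma=\bigl|\{\tau\in S: A\tau=A\sigma\}\bigr|.$$
This is a positive integer that depends on $A$ but not on $b$. The following lemma is all that we use about the constraints.

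**Lemma 1.** *Let $\sigma\in S$.*

*(a) For every fixed $A$, the solution $\sigma$ survives with probability $2^{-s}$, and when it does there are exactly $K_\sigma$ survivors.*

*(b) The mean of $K_\sigma$ is $\mu=1+(N-1)2^{-s}$.*

*Proof.* (a) The uniform vector $b$ equals $A\sigma$ with probability $2^{-s}$. In that case the survivors are the solutions counted by $K_\sigma$.

(b) For $\tau\ne\sigma$, the vector $A(\tau-\sigma)$ is the sum of a nonempty set of columns of $A$. The columns are independent and uniform, so this sum is uniform and vanishes with probability $2^{-s}$. Add these probabilities over the $N-1$ choices of $\tau$, and add 1 for $\sigma$ itself. $\square$

### 3.1 Sampling a unique survivor: `XORSample`

> **Algorithm 1** (`XORSample` [1]). Draw $(A,b)$. If exactly one solution of $F$ survives, output it. Otherwise start a new, independent iteration.

Let $p_s(\sigma)$ be the probability that the final output is $\sigma$.

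**Theorem 1.** *Suppose $s=s^*+\alpha$ with $\alpha>0$, and put $c(\alpha)=1-2^{-\alpha}$. Then for every $\sigma\in S$,*
$$c(\alpha)\,2^{-s^*}<p_s(\sigma)<\frac{2^{-s^*}}{c(\alpha)},\qquad\text{and}\qquad \min_{\tau\in S}p_s(\tau)>c(\alpha)\max_{\tau\in S}p_s(\tau).$$
*The number of iterations is geometric, with mean between $2^\alpha$ and $2^\alpha/c(\alpha)$.*

*Proof.* Write $c=c(\alpha)$, $w_\sigma=\Pr[K_\sigma=1]$, and $W=\sum_{\sigma\in S}w_\sigma$. Since $K_\sigma-1$ is a nonnegative integer, Lemma 1(b) gives $1-w_\sigma\le\mathbb E[K_\sigma-1]<N2^{-s}=2^{-\alpha}$. Hence
$$c<w_\sigma\le1\qquad\text{and}\qquad cN<W\le N. \tag{1}$$
By Lemma 1(a), one iteration outputs $\sigma$ with probability $2^{-s}w_\sigma$, so it succeeds with probability $2^{-s}W>0$. The iterations are independent and identically distributed. Their number is therefore geometric with mean $2^s/W$, and the output has the law of one iteration conditioned on success, namely $p_s(\sigma)=w_\sigma/W$. Now (1) gives
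$$\frac cN<p_s(\sigma)<\frac1{cN},\qquad \min_\tau p_s(\tau)>\frac cW\ge c\max_\tau p_s(\tau),\qquad 2^\alpha\le\frac{2^s}W<\frac{2^\alpha}c.\qquad\square$$

### 3.2 Sampling a random survivor: `XORSample'`

> **Algorithm 2** (`XORSample'` [1]). Draw $(A,b)$ once. If no solution of $F$ survives, report failure. Otherwise output a uniformly chosen survivor.

Let $p'_s(\sigma)$ be the probability that the output is $\sigma$. The bound proved in [1] is the last one in the chain below.

**Theorem 2.** *Suppose $s=s^*-\alpha$ with $\alpha>0$. Then for every $\sigma\in S$,*
$$p'_s(\sigma)\ \ge\ \frac1{N+2^s-1}\ >\ \frac{2^{-s^*}}{1+2^{-\alpha}}\ >\ c'(\alpha)\,2^{-s^*},\qquad\text{where } c'(\alpha)=\frac{1-2^{-\alpha/3}}{(1+2^{-\alpha})(1+2^{-\alpha/3})}.$$
*The success probability exceeds $1/(1+2^{-\alpha})$, and hence exceeds $c'(\alpha)$.*

*Proof.* Lemma 1(a), Jensen's inequality for $1/x$, and Lemma 1(b) give, in that order,
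$$p'_s(\sigma)=2^{-s}\,\mathbb E\!\left[\frac1{K_\sigma}\right]\ \ge\ \frac{2^{-s}}{\mathbb E[K_\sigma]}=\frac1{N+2^s-1}.$$
The other two inequalities hold because $N+2^s=2^{s^*}(1+2^{-\alpha})$ and $1-2^{-\alpha/3}<1+2^{-\alpha/3}$. Summing over the $2^{s^*}$ solutions gives the bound on the success probability. $\square$

This completes the proof of both theorems. The rest of the paper records what else the argument gives and how sharp it is.

**Remark 1.** The case of Jensen's inequality used above is obtained by setting $k=K_\sigma$ and taking expectations in
$$\frac1k\ \ge\ \frac{2\mu-k}{\mu^2}\qquad(k>0), \tag{2}$$
which is a rearrangement of $(k-\mu)^2\ge0$. For $k\ge2\mu$, inequality (2) stays true if its left side is replaced by 0. Theorem 2 therefore holds unchanged if the algorithm also reports failure whenever at least $T$ solutions survive, for any integer $T\ge2\mu$. Since $\mu<1+2^\alpha$, we may take $T=\lceil2^{\alpha+1}\rceil+2$. This variant needs no model counter, since it can list the survivors with at most $T$ calls to a SAT solver.

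**Remark 2.** The proofs use only the upper bound $\mathbb E[K_\sigma]\le\mu$ and the fact that $b$ is uniform and independent of $A$. Both theorems thus hold when $x\mapsto Ax$ is replaced by any random map $h:\mathbb F_2^n\to\mathbb F_2^s$, independent of $b$, with $\Pr[h(\sigma)=h(\tau)]\le2^{-s}$ for $\sigma\ne\tau$. These are the universal hash families of [8].

## 4 Comparison and sharpness

The table compares the fraction of the uniform probability $2^{-s^*}$ that the two analyses guarantee to each solution under `XORSample'`. Entries are rounded to four places.

| $\alpha$ | Expected survivors $2^\alpha$ | $c'(\alpha)$, from [1] | $1/(1+2^{-\alpha})$, from Theorem 2 |
|---|---|---|---|
| 3 | 8 | 0.2963 | 0.8889 |
| 6 | 64 | 0.5908 | 0.9846 |
| 9 | 512 | 0.7763 | 0.9981 |
| 12 | 4096 | 0.8821 | 0.9998 |

The new error term has the right order. Let $n\ge2$, let every assignment satisfy $F$, and take $s=1$, so that $\alpha=n-1$. The algorithm fails exactly when $A=0$ and $b=1$, an event of probability $2^{-n-1}=2^{-\alpha}/4$. Some solution is therefore output with probability at most $(1-2^{-\alpha}/4)\,2^{-s^*}$. Theorem 2 guarantees more than $(1-2^{-\alpha})\,2^{-s^*}$ for every formula, so at these values of $\alpha$ its error term cannot be improved by more than a factor of 4.

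## References

[1] C. P. Gomes, A. Sabharwal, and B. Selman. Near-uniform sampling of combinatorial spaces using XOR constraints. In *Advances in Neural Information Processing Systems 19*, pages 481–488, 2006.

[2] M. R. Jerrum, L. G. Valiant, and V. V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Comput. Sci.*, 43:169–188, 1986.

[3] M. Bellare, O. Goldreich, and E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*, 163(2):510–526, 2000.

[4] S. Chakraborty, K. S. Meel, and M. Y. Vardi. Balancing scalability and uniformity in SAT witness generator. In *DAC*, 2014. arXiv:1403.6246.

[5] R. Delannoy and K. S. Meel. On almost-uniform generation of SAT solutions: The power of 3-wise independent hashing. In *LICS*, 2022.

[6] Y. K. Tan, J. Yang, M. Soos, M. O. Myreen, and K. S. Meel. Formally certified approximate model counting. arXiv:2406.11414, 2024. Appendix A.

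[7] S. Chakraborty, K. S. Meel, and M. Y. Vardi. A scalable and nearly uniform generator of SAT witnesses. In *CAV*, 2013. arXiv:1304.1584.

[8] J. L. Carter and M. N. Wegman. Universal classes of hash functions. *J. Comput. Syst. Sci.*, 18(2):143–154, 1979.

[9] M. Sipser. A complexity theoretic approach to randomness. In *15th STOC*, pages 330–335, 1983.

[10] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Comput. Sci.*, 47:85–93, 1986.

[11] M. H. Yassaee, M. R. Aref, and A. Gohari. A technique for deriving one-shot achievability results in network information theory. arXiv:1303.0696, 2013.

[12] M. H. Yassaee, M. R. Aref, and A. Gohari. Non-asymptotic output statistics of random binning and its applications. arXiv:1303.0695, 2013.
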